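# Limits of empirical stochastic branch-and-bound on noise-free binary problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Stochastic Branch-and-Bound (ESB&B) partitions only the subregion that holds the best sampled solution. This article bounds what can be gained by improving its sample allocation, its sample sizes, and its number of subregions per split. The setting is noise-free optimization over $X=\{0,1\}^T$, with distinct objective values, uniform sampling within subregions, and partitioning by variables. All bounds concern finding the exact optimum and hold with probability tending to one.

If branching variables are drawn at random, *every* objective requires $\exp(\Omega(T))$ samples when the number of subregions per split is bounded, and $\exp((0.62\ldots-o(1))T^{1/3})$ samples when it is unrestricted. If variables are taken in a fixed order, the worst linear objective requires $|X|^{1-o(1)}$ samples with binary splits and subexponentially many samples per iteration. This falls to $|X|^{0.419\ldots+o(1)}$ when sample sizes are unrestricted, and to $\exp((1+o(1))\sqrt{2\ln|X|})$ when the number of subregions is also unrestricted. The lower bounds hold even for rules that know the objective, and such rules attain every explicit exponent above.

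**Keywords:** Stochastic branch-and-bound, random search, lower bounds, record values

## 1. Introduction

Partition-based random search is a general approach to discrete optimization via simulation. The ESB&B algorithm of Xu and Nelson (2013) retains a partition, as in stochastic branch-and-bound (Norkin *et al.*, 1998), and judges subregions by sampled solutions, as in nested partitions (Shi and Ólafsson, 2000). Each iteration splits the subregion with the best sampled solution, called the *record set*, and uses statistical bounds to distribute samples among the others.

Xu and Nelson prove that the record set eventually settles on an optimal solution, but give no rate. They close by proposing new statistical bounds, adaptive sample sizes, and an adaptive number of subregions. We ask how far these proposals can go.

Several later papers improve partition-based search. Chen *et al.* (2014) optimize the sample allocation, and Lu *et al.* (2021) fit the partitions of ESB&B to the data. Lin *et al.* (2019) let all subregions be partitioned, at different speeds. Maneekul *et al.* (2025) analyze a branching search under assumptions on its sampling probabilities. Minimax lower bounds, such as those of Du and Hong (2026) for continuous problems, measure the difficulty of a problem class for all algorithms. They cannot reveal the obstacle studied here, because a linear objective on $T$ binary variables can be solved with $T+1$ evaluations.

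The closest results in form come from evolutionary computation. Lehre and Witt (2012) and Lehre and Sudholt (2020) show that unbiased mutation-based algorithms need $\Omega(T\log T)$ evaluations on every function with a unique optimum. Our first theorem also applies to every objective (with distinct values), but to a different class of algorithms, and its bound is exponential for splits of bounded size. We know of no earlier lower bound for ESB&B that covers arbitrary allocation rules.

The obstacle is simple to describe. Whenever the subregion containing the optimum loses the best sample, it must produce a new record before it can be split again. Yet $N$ independent samples contain only about $\ln N$ records. This fact is classical (Rényi, 1962) and underlies the analysis of pure adaptive search (Zabinsky and Smith, 1992; Zabinsky *et al.*, 1995). Our contribution is to determine how much progress one record can buy.

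Table 1 summarizes the results for noise-free binary problems under uniform sampling. The matching upper bounds use knowledge of the objective. Their purpose is to show that the lower bounds cannot be raised within the class we study.

**Table 1.** Lower bounds on the logarithm of the number of samples, to first order

| Branching and objective | Subregions per split | Samples per iteration | Bound | Sharp |
|---|---|---|---|---|
| Random, every objective | 2 | any | $T/64$ | up to a constant |
| Random, every objective | any | any | $(T\ln^2 2/2)^{1/3}$ | yes |
| Ordered, worst linear objective | 2 | $2^{o(T)}$ | $T\ln2$ | yes |
| Ordered, worst linear objective | 2 | any | $T\ln2/(1+2\ln2)$ | yes |
| Ordered, worst linear objective | any | any | $\sqrt{2T\ln2}$ | yes |

Section 2 defines the algorithms. Section 3 treats random branching, Section 4 treats ordered branching on the weighted binary tree problem, and Section 5 concludes.

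## 2. ESB&B with adaptive parameters

The problem is
$$\max_{x\in X}\mu(x),\qquad X=\{0,1\}^T,$$
where $\mu$ is observed exactly and takes distinct values. Ties broken by a fixed priority on solutions reduce to this case. Let $x^*$ be the maximizer. The *weighted binary tree problem* of Xu and Nelson (2013) has $\mu(x)=\sum_iw_ix_i$ with all $w_i>0$.

A *subregion* is obtained by fixing some variables, and its *depth* is the number fixed. The *density* of a set $A$ in a subregion $P$ is $|A\cap P|/|P|$. The *incumbent* is the best solution sampled so far. The *optimal subregion* is the member of the current partition that contains $x^*$.

### 2.1. *The class of algorithms*

The class $\mathcal A(k,B)$, where $B=\infty$ is allowed, consists of all algorithms of the following form.

**Adaptive ESB&B**

*Step 0. Initialization:* The partition is $\{X\}$ and the record set is $X$.

*Step 1. Partitioning:* Unless the record set is a singleton, choose a *width* $j$ with $1\le j\le k$. Split the record set on $j$ of its free variables into $2^j$ subregions.

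*Step 2. Sampling:* Draw at most $B$ samples, one at a time. Each is a fresh uniform draw from a chosen member of the partition. Every new subregion must receive one sample, which we call *compulsory*.

*Step 3. Updating:* Make the subregion holding the incumbent the record set, and go to Step 1.

The widths, the sampled subregions, and the decision to end Step 2 may be randomized. They may depend on the whole history and on $\mu$ itself. With uniform sampling, ESB&B belongs to $\mathcal A(1,2\vartheta_R+\vartheta_O)$ whatever statistical bound it uses, where $\vartheta_R$ is its sample size per new subregion and $\vartheta_O$ is its total for the other subregions. The simplified variant in Section 4.1 of Xu and Nelson, which discards old samples, is not in the class.

We consider two ways to select the variables in Step 1.

- **Random branching:** after $j$ is chosen, the variables are drawn uniformly without replacement from the free ones, afresh at each split.
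- **Ordered branching:** the $j$ free variables of lowest index are used.

The cost $\tau$ is the number of samples drawn through the end of the iteration in which $x^*$ is first sampled. For finite $B$, the record set cannot become $\{x^*\}$ in fewer than $\tau/B$ iterations. "With high probability" (w.h.p.) means with probability tending to one as $T\to\infty$, uniformly over the objectives and algorithms in question.

### 2.2. *Labels and chases*

The upper bounds use the following construction. For $0<u<1$, let $P[u]$ be the solution of rank $\lceil u|P|\rceil$ in $P$, where rank 1 is best. We generate a sample from $P$ as $P[U]$, with a uniform *label* $U$.

**Lemma 1.** *Let $\mu$ be increasing in each variable. Let $C\ni x^*$ and $P$ be subregions such that every variable fixed in $P$ is fixed in $C$. Then each set $\{\mu\ge M\}$ has at least as large a density in $C$ as in $P$, and $\mu(C[u])\ge\mu(P[u'])$ whenever $u\le u'$.*

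*Proof.* Setting the variables fixed in $C$ to 1 maps the uniform law on $P$ to that on $C$, and does not decrease $\mu$. For the second claim, note that $\mu(P[u])\ge M$ exactly when $\{\mu\ge M\}$ has density at least $u$ in $P$. ∎

A *chase with threshold $v$* samples the optimal subregion until a label $u<v$ appears. Its length is geometric with mean $1/v$. The variable $\ln(v/u)$ is standard exponential, and is independent of the length and of the past.

We describe algorithms by scripts that always split the optimal subregion, and then verify that w.h.p. every instruction is admissible. At a first inadmissible instruction, the algorithm continues in any admissible way.

## 3. Random branching: no objective is easy

### 3.1. *The lower bound*

Define
$$\bar k=\min\Big\{k,\Big(\frac{T}{2\ln2}\Big)^{1/3}\Big\},\qquad \Lambda_0=\frac{T}{2\bar k^2}.$$
Then $\Lambda_0\ge\bar k\ln2$. When the second term attains the minimum, both sides equal $(T\ln^22/2)^{1/3}$.

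**Theorem 1.** *Under random branching, the following hold for every objective with distinct values, every $B$, and every algorithm in $\mathcal A(k,B)$.*

*(a) If $k$ is fixed, then $\ln\tau\ge T/(16(k+1)^2)$ w.h.p.*

*(b) If $k=k(T)\to\infty$, then for each $\epsilon>0$, $\ln\tau\ge(1-\epsilon)\Lambda_0$ w.h.p.*

Each record drawn from the optimal subregion lowers the log-density of improving solutions there by at least one on average. Fixing a random variable restores little of this loss, because almost all solutions agree with $x^*$ in about half of the free variables. The next lemma makes the comparison precise.

**Lemma 2.** *Fix $\delta\in(0,1)$. Let $k=O(T^{1/3})$, $\ell/\ln T\to\infty$, $0<a\le1/4$, and $\kappa=k+(1+a)/(1-a)$. Suppose that positive integers $n,m$ satisfy*
$$(1+\delta)n\kappa\le m,\qquad a(T-m)\ge(1+\delta)\sqrt{2T\ell},\qquad a\kappa+\ell/n\le1-\delta.\tag{1}$$
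*Then under random branching every algorithm in $\mathcal A(k,B)$ has $\tau>e^\ell/T$ w.h.p.*

*Proof.* Write $C$ for the current optimal subregion and $s$ for its depth. When it is split, reveal the variables one at a time, updating $C$ and $s$ after each. A solution *survives* a variable if it remains in $C$.

For $y\in C$, let $S_C(y)$ be the number of free variables in which $y$ agrees with $x^*$, minus the number in which it disagrees. By Hoeffding's (1963) inequality,
$$\{S_C>h\}\text{ has density at most }e^{-h^2/(2T)}\text{ in }C,\qquad h\ge0.\tag{2}$$
Put $H=a(T-m)$. If $s\le m$ and $S_C(y)\le H$, then
$$\Pr\{y\text{ survives the next variable}\}=\frac12\Big(1+\frac{S_C(y)}{T-s}\Big)\le\frac{1+a}2.\tag{3}$$
Survival lowers $S_C(y)$ by one, so the condition $S_C(y)\le H$ persists.

Let $Q$ be the set of solutions in $C$ that beat the incumbent, with $Q=C$ before the first sample. Call a sample that falls in $Q$ a *success*. Let $z_r$ be the $r$th success and $C_r$ the subregion from which it was drawn. Let $G_r$ be the number of variables that $z_r$ survives before the next success.

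Observe the run until $\lfloor e^\ell/T\rfloor$ samples have been drawn, or $s$ reaches $m$, or the $n$th success occurs, or one of these exceptional events occurs:

1. a success occurs while $Q$ has density below $e^{-\ell}$;
2. a sample from $C$ has $S_C>H$;
3. some $G_r$ reaches $g=\lceil5\ln T\rceil$.

The first event has probability at most $1/T$, and so does the second, by (1) and (2). By (3), the third has probability at most $n(5/8)^g=o(1)$, since $n\le m<T$.

*The depth stays below $m$.* After the first iteration, $C$ can be split only when it holds the incumbent. As the partitions are nested, that incumbent is the latest success. Thus the depth grows by at most $k$ before $z_1$, and by at most $G_r+k$ between $z_r$ and $z_{r+1}$.

By (3), each $G_r$ is conditionally dominated by a geometric variable with mean $(1+a)/(1-a)$ and bounded variance. Also $n\ge\ell\to\infty$. Hence w.h.p., throughout the observation,
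$$s\le n\kappa+o(n)<m.\tag{4}$$

*The $n$th success does not occur.* Define
$$A_0=\{y\in X:S_X(y)\le H\},\qquad A_r=\{y\in C_r:\mu(y)>\mu(z_r),\ S_{C_r}(y)\le H\}.$$
Suppose that exactly $r$ successes have occurred. At most $g+k$ variables have been fixed since $A_r$ was defined, so every $y\in Q\setminus A_r$ has $S_C(y)>H-g-k$. Since $g+k=o(\sqrt{T\ell})$, (1) and (2) bound the density of such solutions by $e^{-(1+\delta)\ell}\le e^{-\ell}/T$ for large $T$. Therefore
$$|A_r\cap C|\ge(1-1/T)|Q|\quad\text{whenever }|Q|\ge e^{-\ell}|C|.\tag{5}$$

With $r$ the current number of successes, set
$$Z=\left(\frac{|A_r\cap C|}{|C|\,(1+a)^s}\right)^{\delta}b^r,\qquad b=(1+\delta)(1-1/T)^\delta.$$
Leave $Z$ unchanged at a success of the first exceptional kind. We claim that $Z$ is a supermartingale during the observation.

When a variable is revealed, $|C|$ halves. By (3), the expected density of $A_r$ grows by a factor of at most $1+a$. Jensen's inequality then shows that $Z$ does not increase in expectation.

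At any success not of the first exceptional kind, $z_{r+1}$ is uniform on $Q$. The number of better solutions in $C$ is therefore uniform on $\{0,\ldots,|Q|-1\}$, and
$$\mathbf E\,|A_{r+1}|^\delta\le|Q|^\delta/(1+\delta).$$
By (5) and the choice of $b$, again $Z$ does not increase in expectation. No other move changes $Z$, which proves the claim.

Suppose that (4) holds and the $n$th success occurs with no exceptional event. Just before it, (5) and (1) give
$$\frac{\ln Z}{\delta}\ge-\ell-1-as+(n-1)\frac{\ln b}{\delta}\ge n\Big(1-\frac\delta2-a\kappa-\frac\ell n-o(1)\Big)\ge n\Big(\frac\delta2-o(1)\Big).$$
Since $Z\le1$ initially, the maximal inequality for nonnegative supermartingales shows that this has probability $o(1)$.

Thus w.h.p. only the sample limit can end the observation. In that case $x^*$ is not among these samples, because $S_C(x^*)=T-s>H$ and drawing it would be exceptional. ∎

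*Proof of Theorem 1.* (a) Put $K=k+1$ and take
$$\ell=\frac{T}{15K^2},\quad a=\frac1{2K},\quad n=\lceil4\ell\rceil,\quad m=\lfloor T/5\rfloor,\quad\delta=\frac1{12}.$$
Then $\kappa\le4K/3$ and $n\kappa\le8T/45+O(1)$. For large $T$, the three conditions in (1) follow from
$$\tfrac{13}{12}\cdot\tfrac8{45}<\tfrac15,\qquad\tfrac{13}{12}\sqrt{\tfrac2{15}}<\tfrac25,\qquad\tfrac23+\tfrac14=\tfrac{11}{12}.$$
Finally, $\ell-\ln T\ge T/(16K^2)$ for large $T$.

(b) Let $0<\epsilon<1$ and $\ell=(1-\epsilon)^2\Lambda_0$. If $k>\bar k$, a split of width above $\bar k$ has more than $2^{\bar k}>e^\ell$ compulsory samples. We may therefore assume that all widths are at most $\lfloor\bar k\rfloor$. Apply Lemma 2 with this width limit and
$$a=\frac{1-\epsilon/2}{\bar k},\quad n=\lceil4\ell/\epsilon\rceil,\quad m=\lceil2n\kappa\rceil,\quad\delta=\epsilon/5.$$
Here $m=O(T/\bar k)=o(T)$, $\sqrt{2T\ell}=(1-\epsilon)T/\bar k$, and $a\kappa+\ell/n\le1-\epsilon/4+o(1)$. So (1) holds. Since $\epsilon$ is arbitrary and $\ln T=o(\Lambda_0)$, the result follows. ∎

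### 3.2. *An objective that attains the bound*

Nearly equal weights give an asymptotically easiest objective. This parallels the role of the equal-weight function for mutation-based algorithms (Sudholt, 2013).

**Theorem 2.** *Let $k\to\infty$ and $\mu(x)=\sum_i(1+2^{-i})x_i$. Under random branching, for each $\epsilon>0$ some algorithm in $\mathcal A(k,\infty)$ has $\ln\tau\le(1+\epsilon)\Lambda_0$ w.h.p.*

*Proof.* The values of $\mu$ are distinct, and a solution with fewer zeros is always better. Put $j=\lfloor\bar k\rfloor$, $\ell=(1+\epsilon)^2\Lambda_0$, $t_0=\ell\sqrt j$, and $v_1=e^{-\ell}$. Iteration $r$ follows this script.

*Step 1.* Split the optimal subregion on $j$ variables, or on all that remain, and draw the compulsory samples. Let $t$ be the number of variables still free. Stop if $t=0$.

*Step 2.* Chase with threshold $v_r$, obtaining a solution $z_r$ with label $u_r$.

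*Step 3.* Set $v_{r+1}=\min\{e^{-\ell},e^{1+\epsilon/2}u_r\}$ if $t\ge t_0$, and $v_{r+1}=u_r$ otherwise.

The variables $E_r=\ln(v_r/u_r)$ are independent standard exponentials. While $t\ge t_0$, the quantity $W_r=-\ln v_r-\ell$ satisfies
$$W_{r+1}=\max\{0,\ W_r+E_r-1-\epsilon/2\}.$$
The increments have negative mean. A Chernoff bound over the at most $T^2$ intervals of indices shows that these $W_r$, and all $E_r$, are $O(\ln T)$ w.h.p. The at most $t_0/j+1=o(\ell)$ later chases add $o(\ell)$ w.h.p. Thus $u_r=e^{-(1+o(1))\ell}$ uniformly in $r$, and the chases use at most $e^{(1+o(1))\ell}$ samples w.h.p.

There are at most $T2^j=o(e^\ell)$ compulsory samples, so w.h.p. all their labels exceed $e^{-\ell}$. By Lemma 1, $z_r$ is then a best sample of its iteration. It remains to show that $\mu(z_{r+1})\ge\mu(z_r)$, for then each $z_r$ is the incumbent and the script is admissible. For $t<t_0$ this is again Lemma 1.

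For $t\ge t_0$, let $z_r$ have $d$ zeros and let $F_t$ be the distribution function of $\mathrm{Bin}(t,1/2)$. Then $F_t(d-1)<u_r\le F_t(d)$. Since $\ln T=o(\ell)$ and $\ell=o(t)$, Stirling's formula gives
$$t-2d=(1+o(1))\sqrt{2t\ell}.$$
This is $o(t)$, so consecutive binomial coefficients near $d$ have ratio $1-o(1)$. Consequently $F_t(d-1)=(1-o(1))F_t(d)$. Also $j=o(\sqrt{t\ell})$, so for $0\le i\le d-1$,
$$\frac{2^{-(t-j)}\binom{t-j}{i}}{2^{-t}\binom ti}=\prod_{q=0}^{j-1}\Big(1+\frac{t-q-2i}{t-q}\Big)\ge\Big(1+(1-o(1))\sqrt{2\ell/T}\Big)^j=e^{1+\epsilon-o(1)}.$$
Summing over $i$ gives $F_{t-j}(d-1)\ge e^{1+\epsilon/2}u_r>u_{r+1}$ for large $T$. Hence $z_{r+1}$ has at most $d-1$ zeros and beats $z_r$.

The last split samples $x^*$, so $\ln\tau\le(1+o(1))\ell$ w.h.p. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## 4. Ordered branching: the weighted binary tree problem

Theorem 1 needs its assumption on branching. With ordered branching and weights $(2^{T-1},\ldots,2,1)$, ESB&B reaches $x^*$ in $T$ iterations. We now show that cyclic shifts of this ideal vector are, to first order in the exponent, the hardest of all increasing objectives.

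Let $B=B(T)\ge3$. We consider two cases, each with an exponent $\Lambda$ and a function $h$. The quantity $h(N)$ will turn out to be the number of levels that $N$ samples can buy.

**Case A (bounded splits).** Here $k$ is fixed and $\ln B/\ln|X|\to\beta\in[0,\infty]$. With $\gamma=1/(1+(k+1)\ln2)$, put
$$\Lambda=\max\{\gamma,\ 1-\beta(k+1)\ln2\}\ln|X|,\qquad h(N)=(k+1)\ln N.$$

**Case B (unrestricted splits).** Here $k=T$ and $\ln B/\sqrt{2\ln|X|}\to c\in[0,\infty]$, with $c\ne1$. Put
$$\Lambda=\begin{cases}(1-c^2)\ln|X|,&c<1,\\ \sqrt{2\ln|X|},&c>1,\end{cases}\qquad h(N)=\frac{(\ln N)^2}{2\ln2}.$$

### 4.1. *The lower bound*

**Theorem 3.** *Assume ordered branching and Case A or B. For each $\epsilon>0$ there are weight vectors, each a cyclic shift of $(2^{T-1},\ldots,2,1)$, on which every algorithm in $\mathcal A(k,B)$ has $\ln\tau\ge(1-\epsilon)\Lambda$ w.h.p.*

We use
$$w=(2^{m-1},\ldots,2,1,\ 2^{T-1},\ldots,2^m).\tag{6}$$
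The vector $(8,4,2,1,16)$ in Table 2 of Xu and Nelson (2013) has this form. Call the first $m$ variables *light* and the others *heavy*. The *deficit* of a solution is
$$\Delta(x)=\sum_{i>m}2^{T-i}(1-x_i).$$
A solution with smaller deficit is better, whatever its light variables. Call a subregion of depth at most $m$, or a sample drawn from one, *shallow*.

**Lemma 3.** *Fix $\epsilon>0$. Let $N\to\infty$, $m\ge(1+\epsilon)h(N)$, and $N2^{m-T}\to0$. For the weights (6), w.h.p. the following holds at the end of every iteration completed within $N$ samples: the optimal subregion is shallow, and no shallow sample has had deficit zero.*

*Proof.* Give the $i$th shallow sample the deficit $\lfloor2^{T-m}V_i\rfloor$, where the $V_i$ are independent uniforms on $(0,1)$. Fill its free light variables, in order, from its own infinite sequence of fair bits. Let $G_i$ be the number of initial ones in that sequence, so that $\mathbf EG_i=1$. This construction is valid for every allocation rule.

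With probability at least $1-2N2^{m-T}$, none of the first $N$ deficits is zero or equals the minimum of its predecessors. On this event, each of the first $N$ shallow samples that becomes the incumbent has its index in
$$I=\{i\le N:V_i<V_{i'}\text{ for all }i'<i\}.$$
The events $\{i\in I\}$ are independent with probabilities $1/i$ (Rényi, 1962), and are independent of the $G_i$. By Chebyshev's inequality, w.h.p.
$$|I|\sim\ln N,\qquad\sum_{i\in I}G_i\sim\ln N,\qquad\sum_{i\in I}\log_2i\sim\frac{(\ln N)^2}{2\ln2}.\tag{7}$$

List the splits applied to the optimal subregion while it is shallow, in iterations completed within $N$ samples. The split of $X$ forms group 0. Every later split in the list is made while the optimal subregion holds the incumbent, which must be a shallow sample. Group these splits by the index of that sample, obtaining groups $1,\ldots,n$ with indices $i_1<\cdots<i_n$ in $I$. Let $j_r$ be the width of the last split in group $r$.

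Sample $i_r$ stays in the optimal subregion through all earlier splits of its group, so their total width is at most $G_{i_r}$. The depth after all listed splits is therefore at most
$$\sum_{i\in I}G_i+\sum_{r=0}^nj_r.\tag{8}$$
In Case A, the second sum is at most $k(|I|+1)$.

In Case B, every $j_r$ is at most $\log_2N$. For $r\le n-2$, the last split in group $r$ creates $2^{j_r}$ shallow subregions. All have been sampled when group $r+1$ begins. At that moment sample $i_{r+1}$ is the incumbent, so the better sample $i_{r+2}$ has not been drawn. Thus $2^{j_r}<i_{r+2}$, and
$$\sum_{r=0}^nj_r\le\sum_{i\in I}\log_2i+2\log_2N.$$

In both cases, (7) bounds (8) by $(1+o(1))h(N)<m$. The optimal subregion therefore remains shallow. ∎

*Proof of Theorem 3.* It suffices to prove $\ln\tau\ge(1-O(\epsilon))\Lambda$ w.h.p. for all small $\epsilon$. For the $N$ chosen below, take $m=\lceil(1+\epsilon)h(N)\rceil$.

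*Large iterations: $\beta\ge\gamma$ or $c>1$.* Take $N=\lfloor e^{(1-\epsilon)\Lambda}\rfloor$. In either case $\log_2N+h(N)\le(1-\epsilon+o(1))T$, so Lemma 3 applies. The solution $x^*$ has deficit zero and can be drawn only from the optimal subregion. Hence $\tau>N$ w.h.p.

*Small iterations: $\beta<\gamma$ or $c<1$.* Take $N=BT^3$. For small $\epsilon$, Lemma 3 applies and covers the first $T^3$ iterations. We show that w.h.p. the incumbent has deficit zero by then.

Call a subregion *clean* if no heavy variable is fixed at 0 in it. Suppose that $P$ has heavy variable $i$ fixed at 0. The split that fixed it also created a subregion that agrees with $P$ on variables $1,\ldots,i-1$ and has $x_i=1$. Since $w_i>\sum_{i'>i}w_{i'}$, the compulsory sample from that subregion beats every solution in $P$. Thus the record set is always clean.

A clean singleton has deficit zero. So while the incumbent's deficit is positive, the record set is split in every iteration, and the incumbent must change in every block of $T$ iterations. In an iteration where it changes, the last improving sample comes from the new record set, which is clean. If the deficit is still positive after $T^3$ iterations, samples from clean subregions have therefore improved on an existing incumbent at least $T^2-1$ times.

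The deficit of a sample from a clean subregion is uniform on a set $\{0,\ldots,2^t-1\}$. If the incumbent has deficit $\Delta$, all smaller deficits improve on it and no larger one does. Conditional on improvement, the new deficit thus has a nonincreasing mass function on $\{0,\ldots,\Delta\}$. It is at most $\Delta/2$ with probability at least $1/2$. Since $T$ such halvings give deficit zero, the claim fails with probability at most $\Pr\{\mathrm{Bin}(T^2-1,1/2)<T\}=o(1)$.

So w.h.p., after $T^3$ iterations the optimal subregion is shallow, and the incumbent has deficit zero and lies outside it. The optimal subregion can neither be split nor yield $x^*$ until it produces a sample of deficit zero. Each attempt succeeds with probability $2^{m-T}$. Hence $\tau>2^{T-m}/T$ w.h.p., and $(T-m)\ln2\ge(1-O(\epsilon))\Lambda$. ∎

Taking $k=1$ and $\beta=0$ covers ESB&B with any $\vartheta_R,\vartheta_O=2^{o(T)}$. On these linear objectives, no statistical bound improves on the exponent of pure random search.

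### 4.2. *Attaining the bound*

**Theorem 4.** *Assume ordered branching and Case A or B. For each $\epsilon>0$ and every increasing objective with distinct values, some algorithm in $\mathcal A(k,B)$ has $\ln\tau\le(1+\epsilon)\Lambda$ w.h.p.*

*Proof.* Let $\epsilon$ be small, $N\le B$, and $\ln N/\ln T\to\infty$. We first show that w.h.p. $N$ samples suffice to complete an iteration with the optimal subregion at depth at least
$$\min\{T,(1-\epsilon)h(N)\}.\tag{9}$$

Split $X$ on one variable, and put $u_0=T^{-4}$ and $n=\lfloor(1-\epsilon/3)\ln N\rfloor$. For $r=1,\ldots,n$, follow the script below. Each split begins a new iteration and is followed by its compulsory samples. Stop early if no free variable remains.

*Step 1. Chase:* Chase with threshold $u_{r-1}$, obtaining $z_r$ with label $u_r$.

*Step 2. Walk:* While $z_r$ has a 1 in the next free variable, split on that variable. Do this at most $\lfloor\log_2T\rfloor$ times.

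*Step 3. Jump:* Split on the next $j_r=\min\{k,\lfloor\log_2(1/(T^3u_r))\rfloor\}$ variables, or on all that remain.

*Admissibility.* Let $C$ be the subregion of the $r$th chase. Fewer than $u_r|C|$ of its solutions beat $z_r$. Each sample in the following walk comes from a subset of $C$ of size at least $|C|/T$, so it beats $z_r$ with probability at most $Tu_r\le T^{-3}$. The probability that some compulsory sample of the $r$th jump has label at most $u_r$ is at most $2^{j_r}u_r\le T^{-3}$.

There are at most $2T$ walk samples and $T$ jumps. So w.h.p. none of these events occurs, and the two initial labels exceed $u_0$. By Lemma 1 and induction, $z_r$ is then the incumbent at every split of round $r$.

*Cost.* We have $\ln(1/u_r)=4\ln T+E_1+\cdots+E_r$ with independent standard exponentials $E_i$, which we extend to $r=n$ if the script stops early. By Markov's inequality, the script uses $O(T^2/u_n)$ samples w.h.p. This is at most $N$ w.h.p., so the limit $B$ is also respected.

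*Depth.* Given the past, the rank of $z_r$ in $C$ has a nonincreasing mass function. Its law is therefore a mixture of uniform laws on sets $C\cap\{\mu\ge M\}$. By Lemma 1, its next $g$ free variables all equal 1 with probability at least $2^{-g}$. The walk lengths thus conditionally dominate truncated geometric variables of mean $1-o(1)$.

Unless the variables run out, the walks therefore contribute at least $(1-o(1))n$ levels w.h.p. In Case A, the jumps contribute $kn$ levels for large $T$. In Case B, $j_r\ge(E_1+\cdots+E_r)/\ln2$, so they contribute at least $(1-o(1))n^2/(2\ln2)$ levels w.h.p. This proves (9).

After the script, use width one, and in each iteration draw the compulsory samples and one further sample from the optimal subregion. If the script ended at depth $s$, then w.h.p.
$$\tau\le N+3T\,2^{T-s}.$$

It remains to choose $N$, rounding down where necessary.

- If $\beta=0$ or $c=0$, omit the script and take $s=0$.
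- Otherwise, in Case A take $N=\min\{B,|X|^\gamma\}$.
- In Case B with $0<c<1$, take $N=B$.
- In Case B with $c>1$, take $N=\exp((1+\epsilon)\sqrt{2\ln|X|})$ with $\epsilon<\min\{c-1,1/2\}$. Then (9) equals $T$, so the script itself samples $x^*$.

Each choice gives $\ln\tau\le(1+O(\epsilon))\Lambda$ w.h.p., and $\epsilon$ is arbitrary. ∎

## 5. Conclusions

On noise-free binary problems with uniform sampling, splitting only the record set imposes a cost that no allocation rule can remove. Under random branching, this cost is superpolynomial for every objective with distinct values, and exponential when splits are bounded. Under ordered branching, the three improvements proposed by Xu and Nelson have different worst-case limits. Better statistical bounds alone leave the cost at $|X|^{1-o(1)}$. Adaptive sample sizes can lower it to $|X|^{0.419\ldots+o(1)}$, and adapting the number of subregions as well can lower it to $\exp((1+o(1))\sqrt{2\ln|X|})$.

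The lower bounds persist under simulation noise bounded by less than half the smallest gap between objective values, since such noise changes no comparison. We make no claim for larger noise or for approximate optimization. The results are asymptotic in the dimension, so they do not conflict with the favorable low-dimensional experiments on ESB&B. The best constant in Theorem 1(a) remains open.

A polynomial guarantee for linear objectives requires leaving the class studied here. One can choose the partition from the data (Lu *et al.*, 2021), split subregions that do not hold the incumbent (Lin *et al.*, 2019), or sample nonuniformly within subregions.
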